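# BAYESIAN SOCIAL LEARNING WITH SLIDING WINDOWS AND RARE NON-PRUDENT AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a line of Bayesian agents who decide in turn among $K$ hypotheses. The observation densities have a common support, and each hypothesis is the unique most likely one for some observations. An agent sees only a window of recent decisions. With a known probability it is secretly non-prudent and uses its own observation alone. Suppose that the windows slide forward and grow without bound, however slowly, and that the probability of non-prudence is nonincreasing. For bounded likelihood ratios, we prove that the prudent decisions converge in probability to the true hypothesis if and only if the number of non-prudent agents in a window is almost surely unbounded. We also give an equivalent series test. Thus all agents can learn even when a typical window contains no non-prudent agent. For a fixed window of $m$ decisions and any constant positive probability of non-prudence, we prove that the long-run error of the prudent decisions is at most $Ce^{-cm}$, with constants that do not depend on that probability.

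**Index Terms**— social learning, information cascades, limited memory, non-prudent agents, improvement principle

## 1. INTRODUCTION

This paper asks how little independent behavior a forgetful society needs in order to learn. Agents act once, in a fixed order. Each has a private observation of an unknown hypothesis and sees the decisions of its most recent predecessors. A prudent agent combines both sources by Bayes' rule. A non-prudent agent uses only its observation, and its successors are not told that it did so.

If all agents are prudent and likelihood ratios are bounded, a wrong herd can last forever [2, 3, 4]. Wang and Djurić [1] showed that a constant probability $\xi$ of non-prudence drives the social belief to the truth. Their remedy has two costs: every agent reads the entire history, and a fraction of order $\xi$ of the decisions stays wrong. A vanishing probability $\xi_n$ removes the second cost, as in an example of [5]. For two hypotheses and symmetric binary observations, Peres, Rácz, Sly and Stuhl [6] proved that $\xi_n=c/n$ gives the optimal error rate. These are the closest earlier results, and their prudent agents see the entire history.

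Less is known under limited memory. With a fixed window and bounded likelihood ratios, designed decision rules can learn, but the equilibrium rules studied in [7] cannot. Erased, flipped and garbled decisions are treated in [8, 9] for unbounded likelihood ratios, or an analogue of that condition for several hypotheses. There a single observation can overturn any herd. Prudent agents with bounded likelihood ratios can learn on the specially constructed networks of [10], where they see all but the latest stages of the history.

We determine when both costs can be removed together. For growing windows, nonincreasing $\xi_n$ and bounded likelihood ratios, and under a nondegeneracy condition on the observations, learning occurs exactly when arbitrarily many non-prudent agents occasionally fall in one window. Their expected number in a window may tend to zero. For a fixed window of length $m$, we show that any constant $\xi>0$, however small, makes the long-run error of the prudent agents exponentially small in $m$, with an exponent bounded below independently of $\xi$.

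The usual tools do not reach these results. Beliefs are not a martingale, because decisions are forgotten. The improvement principle [11, 5] lets an agent copy a predecessor, but here copying loses an amount of order $\xi$. Overturning a herd may take $h$ non-prudent decisions and gain only an amount of order $\xi^h$. Our main tool is a form of imitation that reads $T$ decisions and loses at most $\xi^{\kappa T}$, for a constant $\kappa>0$. Recovering the value of imitation from several noisy records is also the idea of [9], where a vanishing loss is enough. The advantage of rare transitions for a finite memory goes back to [12].

Section 2 gives the model and Section 3 describes the beliefs. The theorems are stated in Section 4 and applied in Section 5. Section 6 concludes, and the appendix contains the proofs.

## 2. PROBLEM STATEMENT

The index $\theta$ of the true hypothesis is uniform on $\mathcal A=\{1,\dots,K\}$, where $K\ge2$. Under $\mathcal H_k$, that is, when $\theta=k$, the agents $A_1,A_2,\dots$ receive independent observations $y_n$ with density $\phi_k$. We write $P_k$ for probability under $\mathcal H_k$.

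Agent $A_n$ sees the decisions $\alpha_i$ for $i$ in its *window* $B_n=\{\ell_n,\dots,n-1\}$, of length $m_n=n-\ell_n$. The sequence $\ell_n$ is deterministic and nondecreasing. The non-prudent and prudent decisions are

$$z_n\in\arg\max_k\phi_k(y_n),\qquad x_n\in\arg\max_k P(\theta=k\mid y_n,\alpha_{\ell_n:n-1}).\tag{1}$$

Ties are broken by arbitrary known rules, with the same rule for every $z_n$. Let the $I_n$ be Bernoulli variables with means $\xi_n$, independent of each other, of $\theta$ and of the observations. Then

$$\alpha_n=z_n\ \text{ if } I_n=1,\qquad \alpha_n=x_n\ \text{ if } I_n=0.\tag{2}$$

The agents know the model but do not see the indicators of others. Put $e_n=P(x_n\ne\theta)$. We say that the agents *learn* if $e_n\to0$. When $\xi_n\to0$, this is equivalent to $P(\alpha_n\neq\theta)\to0$.

We use three assumptions.

- **(A1)** The densities are positive on a common set. Each hypothesis is the unique maximizer of the likelihood on a set of positive measure.
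- **(A2)** There is $R<\infty$ with $\phi_i\le R\phi_k$ for all $i,k$.
- **(A3)** $\ell_n\to\infty$, $m_n\to\infty$, and $\xi_n$ is nonincreasing.

Assumption (A1) is in force throughout. For $K=2$, its second part only says that the two distributions differ.

For a set $S$ of agents, let $N(S)=\sum_{i\in S}I_i$ and $w(S)=\sum_{i\in S}\xi_i$.

## 3. THE BAYESIAN LEARNING

Let $q_k(i)=P_k(z_n=i)$. By (A1), we can fix $\eta\in(0,1/2)$ such that

$$q_i(i)-q_k(i)\ge2\eta\qquad\text{for all }k\neq i,\tag{3}$$

and such that $\mathcal Y=\{y:(1-\eta)\phi_1(y)>\max_{k\ne1}\phi_k(y)\}$ has positive measure.

An event $V$ is *visible* to $A_n$ if the decisions in $B_n$ determine it. For such an event, let $\pi(k)=P(\theta=k\mid V)$ and $g_k(i)=P_k(x_n=i\mid V)$. The action likelihood is

$$l_k(i)=P_k(\alpha_n=i\mid V)=(1-\xi_n)g_k(i)+\xi_nq_k(i).\tag{4}$$

Because $x_n$ maximizes the posterior,

$$\pi(i)g_i(i)\ge\pi(k)g_k(i)\qquad\text{for all }i,k.\tag{5}$$

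The agents obtain the law of each window recursively. They multiply the law of the previous window by (4) and sum out the decisions that are dropped.

For the analysis we follow an observer who does not forget. An interval $[s,u]$ of agents is a *clique* if $\ell_u\le s$, so that each member sees all earlier members. Its observer has beliefs $\pi_t(k)=P(\theta=k\mid\alpha_{s:t})$, which form a martingale. For a stopping time $\tau\le u$, the observer's error is $F_\tau=\mathbb E[1-\max_k\pi_\tau(k)]$.

A belief $\pi$ *challenges* a label $a$ if $\pi(k)\ge(1-\eta)\pi(a)$ for some $k\ne a$. Suppose that the observer starts at time $r$ with a guess $G$, which is any function of $\alpha_{s:r}$. Put $D_{r-1}=G$. For $t\ge r$, let the *leader* $D_t$ be a maximizer of $\pi_t$, equal to $D_{t-1}$ whenever possible.

- A time $t\ge r$ is an *alarm* if $\pi_t$ challenges $D_{t-1}$. Every change of leader is an alarm.
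- A time $t>r$ is a *dissent* if $\alpha_t\ne D_{t-1}$.
- A dissent is *soft* if it is not an alarm.

## 4. THE ANALYSIS

**Theorem 1** *Assume (A1) and (A3), and consider the following statements.*

*(a) The agents learn.*

*(b) $\sup_nN(B_n)=\infty$ almost surely.*

*(c) For every integer $h\ge1$,*

$$\sum_n\xi_n\min\{1,w(B_n)\}^h=\infty.\tag{6}$$

*Then (b) and (c) are equivalent, and they imply (a). If (A2) also holds, all three are equivalent.*

*Proof:* See Sections 7.2 and 7.4. For sufficiency, we show that clusters of non-prudent agents lower the error by more than forgetting raises it. For necessity, we show that if the agents learned with bounded clusters, a wrong herd would survive with positive probability. □

Under (A1)–(A3), the criterion does not depend on $K$, on the densities or on the tie-breaking rules. Its necessity is not immediate. A prudent agent who leaves a herd might pass on evidence that is about to be forgotten, so that small clusters add up across windows. The proof rules this out.

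**Theorem 2** *Assume (A1). There are constants $c,C>0$, depending only on the observation model, with the following property. If $\ell_n=\max\{1,n-m\}$ with $m\ge1$, and $\xi_n=\xi\in(0,1]$ for all $n$, then*

$$\limsup_{n\to\infty}e_n\le Ce^{-cm}.\tag{7}$$

*Proof:* See Section 7.3. □

For each fixed $\xi>0$, decay in $m$ cannot be faster than exponential. Indeed, with $q=\min_{i,k}q_k(i)>0$, every value of a window has probability at least $(\xi q)^m$ under every hypothesis. Hence $e_n\ge(\xi q)^me_1$.

Under (A2), the bound (7) fails at $\xi=0$. In that case every value $V$ of a window satisfies $P_i(V)\le R^2\sum_{k\ne i}P_k(V)$ for each $i$, by induction. If these odds exceed $R$, the next decision is uninformative. Otherwise it multiplies them by at most $R$, and forgetting preserves the inequality. Therefore $e_n\ge1/(1+R^3)$ for all $m$ and $n$. For large $m$, the long-run error is thus discontinuous at $\xi=0$.

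## 5. EXAMPLES

The following conclusions come from (6) and hold whenever (A1) and (A2) do. One such model has binomial observations with eight trials and success probabilities $0.4$, $0.5$, $0.6$ and $0.7$. The formulas below are meant for large $n$.

*Power laws.* Let $\xi_n=n^{-a}$ and $m_n=\lfloor n^b\rfloor$, with $a>0$ and $0<b<1$. Then $w(B_n)\sim n^{b-a}$, and the agents learn if and only if $a\le b$.

*The schedule of [6].* Let $\xi_n=c/n$. Learning fails with $m_n=\lfloor n/(\log n)^\beta\rfloor$ for every $\beta>0$. It succeeds with $m_n=\lfloor n/\log\log n\rfloor$. This schedule therefore needs a nearly linear memory.

*Slow decay.* Let $\xi_n=1/\log n$. Since $w(B_n)\ge\xi_n$, the agents learn with any windows that satisfy (A3). With $m_n=\lfloor\log\log n\rfloor$, the probability that an agent sees any non-prudent decision tends to zero, and so does its probability of error.

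## 6. CONCLUSIONS

Under (A1)–(A3), learning depends only on whether the non-prudent agents form arbitrarily large clusters within a window. Neither a long history nor a persistent fraction of errors is needed. With a fixed window, any constant positive rate of non-prudence gives the prudent agents a long-run error that is exponentially small in the window length. We have not treated non-monotone schedules or bounded windows with $\xi_n\to0$, and we have not found the best exponent in (7).

## 7. APPENDIX

### 7.1. Lemmas

Let $C_0=3K/\eta$. We fix a constant $\bar\xi\in(0,1/(2C_0)]$, depending only on $K$ and $\eta$, that is small enough for the two requirements in the proof of Lemma 3. In Lemmas 2–4, all times belong to one clique and $\xi_t\le\bar\xi$ for $t>r$.

**Lemma 1** *Let $V$ be visible to $A_n$, and let $a\in\mathcal A$. Let $\pi$ be the belief given $V$, and $\pi'$ the belief given $V$ and $\alpha_n$.*

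*(i) If $a$ maximizes $\pi$ and $\alpha_n=a$, then $a$ maximizes $\pi'$.*

*(ii) $P(\alpha_n\ne a\text{ and }\pi'\text{ does not challenge }a\mid V)\le C_0\xi_n$.*

*(iii) If $\pi$ challenges $a$, then $P(x_n=\theta\mid V)\ge\pi(a)+\eta/K$.*

*Proof:* (i) By (3)–(5), $\pi(a)l_a(a)\ge\pi(k)l_k(a)$ for all $k$.

(ii) Let $i\ne a$ be a decision after which $a$ is not challenged. By (5),

$$(1-\xi_n)\pi(a)g_a(i)\le\pi(i)l_i(i)\le(1-\eta)\pi(a)l_a(i).$$

With (4), this gives $l_a(i)\le\xi_nq_a(i)/\eta$. The probability of the decision $i$ is $\sum_k\pi(k)l_k(i)\le K\pi(a)l_a(i)$. Now sum over $i$.

(iii) Let $b$ maximize $\pi$ among the labels other than $a$. The rule that chooses $b$ if $z_n=b$, and $a$ otherwise, has accuracy

$$\pi(a)+\pi(b)q_b(b)-\pi(a)q_a(b).$$

If $\pi(b)\ge\pi(a)$, this exceeds $\pi(a)$ by at least $2\eta\pi(b)\ge 2\eta/K$. Otherwise it exceeds $\pi(a)$ by at least $\pi(a)(q_b(b)-\eta-q_a(b))\ge\eta/K$. The decision $x_n$ is at least as accurate. □

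By (ii), the conditional probability of a soft dissent at $t$, given $\alpha_{s:t-1}$, is at most $C_0\xi_t$.

**Lemma 2** *Let $\tau>r$ be a stopping time, and let $Z$ be the number of alarms in $[r,\tau)$. Then*

$$\mathbb EZ\le C_0\big(P(G\ne\theta)-F_\tau\big).\tag{8}$$

*Proof:* Let $\Delta_t=\pi_t(D_t)-\pi_t(D_{t-1})\ge0$. The martingale property gives

$$P(G\ne\theta)-F_\tau=\mathbb E\sum_{t=r}^{\tau}\Delta_t.$$

Let $t<\tau$ be an alarm. If $\pi_t$ does not challenge $D_t$, then $D_t\ne D_{t-1}$ and $\Delta_t\ge\eta/K$. If it does, Lemma 1(iii) gives

$$\mathbb E[\Delta_{t+1}\mid\alpha_{s:t}]\ge P(\alpha_{t+1}=\theta\mid\alpha_{s:t})-\pi_t(D_t)\ge\frac\eta K-\bar\xi\ge\frac{\eta}{2K}.$$

Adding the bounds for the two kinds of alarm proves (8). □

The next lemma shows that $T$ consecutive decisions retain almost all the accuracy of the decisions before them. The guess is formed by a cumulative-sum rule [13].

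**Lemma 3** *There are constants $\kappa>0$ and $T_0$, depending only on $K$ and $\eta$, with the following property. Let $J=(r,r+T]$ with $T\ge T_0$, and suppose that $\xi_t\le\xi\le\bar\xi$ on $J$. There is a function $Y$ of the decisions in $J$ alone such that, for every guess $G$ based on $\alpha_{s:r}$,*

$$P(Y\ne\theta)+\frac{P(Y\ne G)}{2C_0}\le P(G\ne\theta)+\xi^{\kappa T}.\tag{9}$$

*Proof:* Put $M=\lceil8C_0\rceil$, $\kappa=1/(40M^2)$ and $T_0=20M^3$. The *score* of a label $b$ on an interval is the number of decisions equal to $b$, minus $4M$ times the number of other decisions.

Let $\tau$ be the first time at which some label has score at least $T/(2M)$ on some interval $(v,\tau]\subseteq J$. Let $Y$ be that label, which must be $\alpha_\tau$. If there is no such time, we say that the rule *expires*, and we set $\tau=r+T$ and $Y=1$.

Let $Z$ be as in Lemma 2, and define three events.

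- $\mathcal E_1$: $Z\ge M$.
- $\mathcal E_2$: for some alarm $t<\tau$ and some $L\ge4M$, the interval $(t,t+L]\subseteq J$ contains at least $L/4$ soft dissents.
- $\mathcal E_3$: $J$ contains at least $2\kappa T$ soft dissents.

Markov's inequality gives $P(\mathcal E_1)\le\mathbb EZ/M$. For sufficiently small $\bar\xi$, union bounds give

$$P(\mathcal E_2)\le\mathbb EZ\sum_{L\ge4M}2^L(C_0\xi)^{L/4}\le\frac{\mathbb EZ}M,\qquad P(\mathcal E_3)\le2^T(C_0\xi)^{2\kappa T}\le\frac{\xi^{\kappa T}}2.$$

Suppose that none of the three events occurs. Then $(r,\tau]$ contains at most $M$ alarms, and hence fewer than $2\kappa T+M\le T/(10M^2)$ dissents. We show that $Y=D_\tau$.

First, the rule does not expire. If it did, $D_{t-1}$ would equal one label $b$ on a subinterval of $J$ of length at least $T/M$. The score of $b$ there would be below $T/(2M)$. This requires more than $T/(2M(4M+1))\ge T/(10M^2)$ dissents.

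So the rule stops on some interval $(v,\tau]$. We must have $D_t=Y$ for some $t\in[v,\tau)$, since otherwise that interval contains at least $T/(2M)$ dissents. In particular, $Y=G$ if $Z=0$.

Let $t$ be the last such time, and suppose that $D_\tau\ne Y$. Then $D_{t+1}\ne Y$, so $t+1$ is an alarm. Lemma 1(i) gives $\alpha_{t+1}\ne Y$, and hence $t+1<\tau$. The score of $Y$ on $(v,t]$ is below the threshold, so its score on $(t,\tau]$ is positive. Therefore $(t+1,\tau]$ has length $L\ge4M$, and at least half of its decisions equal $Y$. These are all dissents, and at least $L/2-M\ge L/4$ of them are soft. Thus $\mathcal E_2$ occurs, a contradiction.

It follows that

$$P(Y\ne\theta)\le F_\tau+\frac{\mathbb EZ}{4C_0}+P(\mathcal E_3),\qquad P(Y\ne G)\le\mathbb EZ+P(\mathcal E_3).$$

By (8), $F_\tau\le P(G\ne\theta)-\mathbb EZ/C_0$. These three bounds give (9). □

Let $\sigma_h(S)$ be the sum of the products $\prod_{t\in S'}\xi_t$ over all subsets $S'\subseteq S$ of size $h$. Then $P(N(S)\ge h)\le\sigma_h(S)\le w(S)^h$.

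**Lemma 4** *Let $r<r'$, and let $S$ be a set of agents strictly between $r$ and $r'$. If $F_r\ge\varepsilon$ and $(1-\eta)^{-h}e^{-w(S)}\ge4K/\varepsilon$, then*

$$F_r-F_{r'}\ge\frac{\varepsilon^2\eta^he^{-w(S)}}{8KC_0}\,\sigma_h(S).\tag{10}$$

*Proof:* Let $a$ and $b$ be the labels with the largest and second largest values of $\pi_r$, and take $G=a$. With probability at least $\varepsilon/2$, we have $1-\pi_r(a)\ge\varepsilon/2$, and hence $\pi_r(b)\ge\varepsilon/(2K)$. Condition on such a value of $\alpha_{s:r}$. Let $\Lambda_t=\pi_t(b)/\pi_t(a)$, and let $\mathcal E$ be the event that $\pi_t$ challenges $a$ for some $t\in[r,r')$.

Put $\beta_t=\eta\xi_t$ for $t\in S$, and $\beta_t=0$ otherwise. If $\pi_{t-1}$ does not challenge $a$, then (3)–(5) give $l_a(b)\le(1-\eta)l_b(b)$ and $l_b(b)\ge\beta_t$.

Consider the pairs of success probabilities, under $\mathcal H_a$ and $\mathcal H_b$, of randomized tests based on $\alpha_t$. They form a convex set that contains $(0,0)$, $(1,1)$ and $(l_a(b),l_b(b))$. This set therefore contains $((1-\eta)\beta_t,\beta_t)$. So $\alpha_t$ is at least as informative, in the sense of [14], as a coin with these success probabilities.

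Let $\zeta_t$ be the likelihood ratios of $\mathcal H_b$ to $\mathcal H_a$ for independent such coins, drawn under $\mathcal H_a$. Define

$$\psi_t(x)=\mathbb E\Big(x\prod_{t<i<r'}\zeta_i-1\Big)_+.$$

This function is convex and at most $x$. By Jensen's inequality, $\psi_t(\Lambda_t)$ is a submartingale under $\mathcal H_a$ when stopped at the first challenge or at $r'-1$. Its final value is zero outside $\mathcal E$. Optional stopping and a change of measure give $\psi_r(\Lambda_r)\le\Lambda_rP_b(\mathcal E)$.

We have $\prod_t(1-\beta_t)\ge e^{-w(S)}$. When exactly $h$ coins succeed, it follows that

$$\Lambda_r\prod_t\zeta_t\ge\frac{\varepsilon}{2K}(1-\eta)^{-h}e^{-w(S)}\ge2.$$

Under $\mathcal H_b$, exactly $h$ coins succeed with probability at least $\eta^h\sigma_h(S)e^{-w(S)}$. Hence

$$P_b(\mathcal E)\ge\psi_r(\Lambda_r)/\Lambda_r\ge\tfrac12\eta^h\sigma_h(S)e^{-w(S)}.$$

Multiply by $\pi_r(b)$ and average over $\alpha_{s:r}$. Since $\mathcal E$ implies an alarm in $[r,r')$, Lemma 2 gives (10). □

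For non-prudence bounded away from zero, a fractional-moment argument of the kind used in [6] is enough.

**Lemma 5** *If $\xi_t\ge\xi$ on $B_n$, then $e_n\le K\exp(-\eta^2\xi^2m_n/K^2)$.*

*Proof:* In the clique $B_n$, let $\Phi_t=\sum_{i<k}\sqrt{\pi_t(i)\pi_t(k)}$. In conditional expectation, each decision multiplies the term $(i,k)$ by $\sum_x\sqrt{l_i(x)l_k(x)}\le1$.

The largest term belongs to the two most likely labels $a$ and $b$, with $\pi(a)\ge\pi(b)$. By (3)–(5), $l_b(b)-l_a(b)\ge2\eta\xi$, so its factor is at most $1-2\eta^2\xi^2$. Thus $\mathbb E\Phi_t\le(1-\eta^2\xi^2/K^2)\,\mathbb E\Phi_{t-1}$. Finally, $\Phi$ starts below $K$, and $1-\max_k\pi_t(k)\le\Phi_t$. □

### 7.2. Proof of Theorem 1: sufficiency and the series test

**Blocks.** Fix $T\ge1$. Take $u_0$ so large that $m_n\ge2T$ for $n\ge u_0$, and let

$$u_j=\max\{n:\ell_n\le u_{j-1}-T+1\}.$$

*Block $j$* is $(u_{j-1},u_j]$, and $w_j$ denotes its weight $w((u_{j-1},u_j])$. The definition has three consequences.

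- Block $j$ and the $T$ agents before it form a clique, which we call clique $j$.
- The length of block $j$ exceeds $m_{u_j+1}-T$.
- For $j\ge3$, the window of an agent in block $j$ lies in blocks $j-2$, $j-1$ and $j$.

Let $S_j$ be the set of agents strictly between $u_{j-1}$ and $u_j-T$. In clique $j$, put $f_j=F_{u_{j-1}}$ and $f_j'=F_{u_j-T}\le f_j$. Thus $f_j$ is the least error attainable from the last $T$ decisions of block $j-1$. Every agent $A_n$ of block $j$ sees these decisions, so $e_n\le f_j$. If $T\ge T_0$ and $\xi_{u_j-T}\le\bar\xi$, Lemma 3 gives

$$f_{j+1}\le f_j'+(\xi_{u_j-T})^{\kappa T}.\tag{11}$$

**(b) implies (a).** If $\xi_n$ has a positive limit, Lemma 5 applies. So let $\xi_n\to0$ and fix $\varepsilon\in(0,1)$. Choose $h$ with $(1-\eta)^{-h}\ge4eK/\varepsilon$, and then $T\ge T_0$ with $\kappa T\ge h+1$.

Let $j$ be large and $f_j\ge\varepsilon$. Lemma 4 gives $f_j-f_j'\ge c\,\sigma_h(S)$ for all $S\subseteq S_j$ with $w(S)\le1$, where $c>0$ does not depend on $j$. We use this twice.

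First, take any $h$ agents of $S_j$. Then $f_j-f_j'\ge c(\xi_{u_j-T})^h$, which is at least twice the last term of (11).

Second, take $S=S_j$ if $w(S_j)\le1$. Otherwise take $S$ with $1/2\le w(S)\le1$, for which $\sigma_h(S)\ge4^{-h}/h!$ once $\xi_t\le1/(4h)$. In both cases $\sigma_h(S)\ge4^{-h}P(N(S_j)\ge h)/h!$. Hence, for some $c'>0$,

$$f_j\ge\varepsilon\quad\Longrightarrow\quad f_{j+1}\le f_j-c'P(N(S_j)\ge h).$$

A window meets at most three blocks, and block $j$ has only $T+1$ agents outside $S_j$. So (b) makes $N(S_j)$ almost surely unbounded. By the Borel–Cantelli lemma, $\sum_jP(N(S_j)\ge h)=\infty$. Thus $f_j<\varepsilon$ infinitely often.

By (11), the sequence rises by at most $o(1)$ in one step, and it does not rise from values at least $\varepsilon$. Therefore $\limsup f_j\le\varepsilon$, which proves (a).

**Lemma 6** *Under (A3), if (b) fails, there is an integer $h\geq2$ such that $\sum_jw_j^h<\infty$ for every $T$.*

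*Proof:* For some $h$, the event $\sup_nN(B_n)\le h-2$ has positive probability. On this event, every block has fewer than $h$ non-prudent agents. The counts $N_j$ of the blocks are independent, so $\sum_jP(N_j\ge h)<\infty$. By Chebyshev's inequality $w_j$ is bounded, and hence $\xi_n\to0$.

Suppose that the first $h$ agents of block $j$ carry less than half of $w_j$. Then, for large $j$,

$$P(N_j\ge h)\ge e^{-2w_j}\sigma_h((u_{j-1},u_j])\ge e^{-2w_j}(w_j/2)^h/h!.$$

So $w_j^h$ is summable over these blocks.

In any other block, $w_j\le2h\,\xi_{u_{j-1}+1}$. For large $j$, this gives $\xi_{u_j}\le w_j/(u_j-u_{j-1})\le\xi_{u_{j-1}+1}/2$. Thus $\xi_n$ at least halves across each such block, and their weights are summable. □

**(b) and (c) are equivalent.** If (b) fails, the terms of (6) in block $j$ add up to at most $(w_{j-2}+w_{j-1}+w_j)^{h+1}$. By Lemma 6, (c) fails.

Conversely, suppose that the series (6) converges for some $h$. Then almost surely only finitely many $n$ have $I_n=1$ and $N(B_n)\ge h$. The last non-prudent agent of a window sees all the others in that window. So $N(B_n)\le h$ eventually, and (b) fails. □

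### 7.3. Proof of Theorem 2

Lemma 5 covers $\xi>\bar\xi$, and small $m$ is covered by enlarging $C$. Otherwise, use the blocks above with $T=\lfloor m/4\rfloor\ge T_0$. Put $h=\lfloor\kappa T/3\rfloor\ge1$ and $\varepsilon=4Ke^{-h\eta/2}$.

The set $S_j$ has $m-2T\ge h$ agents. Let $S$ consist of $h$ of them. Since $\xi\le\eta/(6K)$, we have $(1-\eta)^{-h}e^{-h\xi}\ge e^{h\eta/2}=4K/\varepsilon$. If $f_j\ge\varepsilon$, Lemma 4 therefore gives

$$f_j-f_j'\ge\frac{(\eta\xi/e)^h}{C_0}\ge\frac{\xi^{2h}}{C_0}\ge2\xi^{3h}.$$

The last term of (11) is at most $\xi^{3h}$. So $f_j$ falls by at least $\xi^{3h}$ whenever $f_j\ge\varepsilon$, and it never rises by more than that. Hence $\limsup e_n\le\varepsilon+\bar\xi^{\,3h}$, which gives (7). □

### 7.4. Proof of Theorem 1: necessity

Assume (A1)–(A3). Suppose that (b) fails and that $e_n\to0$. Take $h$ from Lemma 6, and use blocks with $T\ge T_0$ and $\kappa T\ge h$. All indices below are large, $o(1)$ refers to $j\to\infty$, and $C$ denotes constants independent of $j$.

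A *departure* is a decision other than 1. A *defection* is a departure by a prudent agent. Let $P_*=\sum_{k\ne1}P_k$. By (5), if $V$ is visible to $A_t$, then

$$P_1(V,\text{ defection at }t)\le P_*(V,\text{ defection at }t).\tag{12}$$

We will show that, under $\mathcal H_2$, defections stop forever with positive probability.

**Step 1: nearby decisions almost all agree.** Let $Y_j$ be the guess of Lemma 3 formed from the last $T$ decisions of block $j$, and let $\varepsilon_j=P(Y_j\ne\theta)$. Apply (9) in clique $j$, first with $G=Y_{j-1}$ and then with the best guess at time $u_j-T$. This gives

$$\varepsilon_j+\frac{P(Y_j\ne Y_{j-1})}{2C_0}\le\varepsilon_{j-1}+w_j^h,\qquad\varepsilon_j\le f_j'+w_j^h.$$

By telescoping, both $P(Y_j\ne Y_{j-1})$ and $\varepsilon_{j-1}-f_j'\ge0$ are summable.

Now start the observer at $u_{j-1}$ with $G=Y_{j-1}$. By Lemma 2, the probabilities of an alarm in $[u_{j-1},u_j-T)$ are summable. Without such an alarm, every decision in $S_j$ other than $Y_{j-1}$ is a soft dissent. The probability of $h$ soft dissents in $S_j$ is at most $(C_0w_j)^h$. So, outside events of summable probability, $Y_j=Y_{j-1}$ and at most $h+T$ decisions in block $j$ differ from this label.

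Let *region $j$* consist of blocks $3(j-h)+1,\dots,3(j+h)+4$, and put $Q=(6h+4)(h+T)$. Let $\mathcal B_j$ be the event that region $j$ has at least $h$ non-prudent agents, or that every label differs from more than $Q$ of its decisions. Then $b_j=KP(\mathcal B_j)$ is summable. We will repeatedly use the following fact:

> Outside $\mathcal B_j$, if region $j$ has more than $Q$ decisions equal to 1, then it has at most $Q$ departures.

**Step 2: periods.** We will choose $r_j$ in block $3j+1$ and call $[r_j,r_{j+1})$ *period $j$*. For any such choice, $\ell_{r_{j+1}}>r_j$, and region $j$ contains periods $j-h,\dots,j+h$. Define

$$a_j=P_*(\text{period $j$ has a defection and at most $Q$ departures}).$$

Let $\mathcal C_j$ be the event that block $3j+1$ has at most $Q$ departures. That block contains a growing number of disjoint intervals of $Q+2$ agents. On $\mathcal C_j$, at most $Q$ of them contain a defection. Let $[r_j,v_j]$ be the one that minimizes the left side of (13). Averaging over the intervals gives

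$$P_*(\mathcal C_j,\text{ defection in }[r_j,v_j])\le o(1)\,(a_{j-1}+a_j+b_j).\tag{13}$$

As in [7], learning forces unanimity. A clique $[s,u]$ has a departure only if $\alpha_s\ne1$, or some member is non-prudent, or the first departure is a defection after $s$. By (12), the probability of a departure under $\mathcal H_1$ is thus at most

$$P_1(\alpha_s\ne1)+w([s,u])+P_*(\alpha_s=1),$$

which tends to zero as $s\to\infty$. In particular, by (A2), $x_n=1$ whenever $n$ is large and $B_n$ has no departure. Let $O_i$ be the event that period $i-1$ has no departure. A period meets at most four blocks, so $P_1(O_i)\to1$. Also $P_*(O_i)\to0$.

Let $H_i$ be the event that periods $i,\dots,i+h$ contain a defection and fewer than $h$ non-prudent agents. Put $p_i=P_1(O_i\cap H_i)$. We claim that

$$p_i\le C\sum_{i'=i}^{i+h}(a_{i'}+b_{i'}),\qquad P_k(H_i\mid O_i)\le Cp_i\quad\text{for all }k.\tag{14}$$

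Call a defection *isolated* if its agent sees fewer than $h$ departures. On $O_i\cap H_i$, the first defection from $r_i$ on is isolated. A block has at most $h$ isolated defections, so a period has at most $4h$. An isolated defection in period $i'$ implies $\mathcal B_{i'}$ or the event defining $a_{i'}$. Summing (12) over the agents proves the first bound.

For the second bound, let $\omega$ record which agents of periods $i,\dots,i+h$ are non-prudent and what they decide. Given $\theta$, it is independent of $O_i$. If it lists fewer than $h$ agents, then $P_k(\omega)\le R^hP_1(\omega)$.

Given $O_i$ and $\omega$, the decisions from $r_{i-1}$ until the first defection follow a fixed *default sequence*. So the conditional probability of a defection under $\mathcal H_k$ is $1-\prod_t(1-\gamma_{k,t})$. Here $\gamma_{k,t}$ is the probability that the prudent agent $A_t$ defects from that sequence, and $\gamma_{k,t}\le R\gamma_{1,t}$ by (A2). The inequalities

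$$\tfrac12\min\Big\{1,\sum_t\gamma_{k,t}\Big\}\le1-\prod_t(1-\gamma_{k,t})\le\min\Big\{1,\sum_t\gamma_{k,t}\Big\}$$

now give $P_k(H_i\mid O_i)\le2R^{h+1}P_1(H_i\mid O_i)$, which proves (14). The same bound holds given any history of decisions before $r_i$ that lies in $O_i$.

**Step 3: old evidence loses a fixed share of its effect.** Fix $j$, and write $r=r_j$ and $v=v_j$. For $t\ge v$, let

$$U_t=\{\alpha_r=\dots=\alpha_{t-1}=1\},\qquad d_t=P_*(U_t,\text{ defection at }t),\qquad d=\sum_{t>v}d_t.$$

A *$t$-pattern* is an event $\Gamma$ that specifies the decisions $\alpha_i$ with $\ell_t\le i<r$. It is the whole space if there are no such decisions. The patterns become coarser as $t$ grows.

If $\ell_t\le r$, then $\Gamma\cap U_t$ is one value of the window of $A_t$. If $\ell_t>r$, then $x_t=1$ on $U_t$. So (12) holds for $V=\Gamma\cap U_t$ in both cases, and $d_t=0$ for $t\ge r_{j+1}$. We only need $t\le r_{j+1}+2Q$. In this range, $P_1(U_t)\to1$ and $P_*(U_t)\to0$ uniformly.

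Let $\rho=\min_kP_k(y_n\in\mathcal Y)>0$. Fix $\delta>0$ with $\delta\le\min\{R^{-2},1/5\}$ and

$$1-4R\delta\ge(1+5\delta)(1-\rho^{2Q}).$$

Define $\lambda=P_*-\delta P_1$ and

$$X_t=\sum_{t\text{-patterns }\Gamma}\lambda(\Gamma\cap U_t)_+.$$

Define $X_t'\ge X_t$ in the same way with $\delta/8$ in place of $\delta$, and put $\nu=X_v'$. We will prove that

$$d\le(1-\delta)\nu+Cb_j.\tag{15}$$

*One decision.* Let $V=\Gamma\cap U_t$. By (3), $\lambda(V,z_t=1)\le\lambda(V)_+$. By (5),

$$\lambda(V,x_t=1)\le\lambda(V)-(1-\delta)P_*(V,x_t\ne1).$$

If $x_t\ne1$ has positive probability on $V$, then (A2) gives $P_1(V)\le RP_*(V)$, and hence $\lambda(V,x_t=1)\ge0$. So the last display also holds with positive parts on both values of $\lambda$. Averaging over $I_t$ and merging patterns gives

$$X_{t+1}\le X_t-(1-\delta)d_t.\tag{16}$$

This holds separately within each $t'$-pattern with $t'>t$. The same argument shows that $X_t'$ is nonincreasing, so $X_t\le X_t'\le\nu$.

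Call $V$ *adverse* if $P_1(V)<(1-\eta)\max_kP_k(V)$. Let $\chi_t$ be the total $P_*$-mass of the adverse events at time $t$. If $V$ is visible to $A_t$, then (3) and (5) give

$$P_k(V,\alpha_t=1)-P_1(V,\alpha_t=1)\le\xi_t\lambda(V)_+.$$

An adverse event has $P_*\le(K/\eta)\max_k(P_k-P_1)$. Hence $\chi_{t+1}\le C_0\xi_t\nu$ when $\ell_t\le r$. When $\ell_t>r$, we have $\chi_{t+1}=0$. It follows that $\sum_{t>v}\chi_t\le o(1)\nu$.

*Segments.* Cut the times after $v$ into intervals of length $Q$. There are two ways to pair consecutive intervals into *segments* $[n,n')$ of length $2Q$. Choose one for which the first halves carry at least half of the sum $d$.

For $t\in[n,n']$ and a $t$-pattern $\Gamma$, we have

$$P_1(\Gamma\cap U_n)\le2P_1(\Gamma\cap U_t)+2P_*(\Gamma\cap U_n).\tag{17}$$

Indeed, non-prudent agents in the segment remove at most half of the $P_1$-mass of $\Gamma\cap U_n$. By (12), defections remove at most $P_*(\Gamma\cap U_n)$.

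Call an $n'$-pattern $\Gamma$ *diluted* if $\lambda(\Gamma\cap U_{n'})\le0$.

*Undiluted patterns.* For these, (17) gives $P_1(\Gamma\cap U_n)\le(4/\delta)P_*(\Gamma\cap U_n)$. So, in one segment, the events $\Gamma\cap U_n$ have total $P_*$-mass at most $2X_n'$ and total probability at most $C\nu$. An undiluted pattern exists only if $\ell_{n'}\le r$. Every agent of the segment then sees $\Gamma$ and all earlier decisions from $r$ on.

Consider the disjoint events $\Gamma\cap U_t\cap\{\alpha_t=k\}$, where $k\ne1$, $t$ lies in the first half of a segment, and $\Gamma$ is undiluted for that segment. By Lemma 1(ii), those whose posterior does not challenge 1 have total probability at most $o(1)\nu$.

For the others, suppose that $V$ is visible to $A_{t'}$ and that its posterior challenges 1. Lemma 1(iii) gives $P(x_{t'}\neq1\mid V)\ge\eta/K$. So $P(x_{t'}=k'\mid V)\ge\eta/K^2$ for some $k'\ne1$. By (5), $k'$ is a most likely hypothesis given $V\cap\{x_{t'}=k'\}$. Since $\xi_{t'}=o(1)$, the posterior given $V\cap\{\alpha_{t'}=k'\}$ again challenges 1.

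By iteration, each remaining event is followed by $Q$ more departures with conditional probability at least $(\eta/(2K^2))^Q$. Since $U_v$ contains $Q+1$ decisions equal to 1, this implies $\mathcal B_j$. Hence undiluted patterns contribute at most $o(1)\nu+Cb_j$ to the first-half part of $d$. The contribution of diluted patterns to $d$ therefore satisfies

$$d_{\rm dil}\ge d/2-o(1)\nu-Cb_j.\tag{18}$$

*Diluted patterns.* Fix a segment and a diluted $\Gamma$. Let $d(\Gamma)$ and $\chi(\Gamma)$ be the contributions of $\Gamma$ to $\sum d_t$ and $\sum\chi_t$ over the segment. Let $W$ be the union, over $t\in[n,n')$, of the $t$-patterns $\Gamma'\subseteq\Gamma$ for which a defection at $t$ has positive probability on $\Gamma'\cap U_t$. Put $\mu=P_*(W\cap U_n)$.

Each such $\Gamma'$ has $P_1(\Gamma'\cap U_t)\le RP_*(\Gamma'\cap U_t)$. By (17), $P_1(\Gamma'\cap U_n)\le4RP_*(\Gamma'\cap U_n)$. Any two patterns are nested or disjoint, so $\lambda(W\cap U_n)\ge(1-4R\delta)\mu$. Since $\Gamma$ contributes nothing to $X_{n'}$, its contribution to $X$ falls by at least $(1-4R\delta)\mu$ over the segment.

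On an event that is not adverse, an observation in $\mathcal Y$ produces the decision 1. Therefore $P_*(W\cap U_{n'})\ge\rho^{2Q}\mu-\chi(\Gamma)$. All defections counted in $d(\Gamma)$ occur on $W\cap U_n$, so

$$d(\Gamma)\le(1-\rho^{2Q})\mu+\chi(\Gamma).$$

By the choice of $\delta$, the fall of $X$ within $\Gamma$ is at least $(1+5\delta)d(\Gamma)-2\chi(\Gamma)$.

Use this bound for the diluted patterns and (16) everywhere else. With (18), we obtain

$$\nu\ge(1-\delta)d+6\delta\,d_{\rm dil}-o(1)\nu\ge(1+2\delta)d-o(1)\nu-Cb_j.$$

Since $(1+2\delta)(1-\delta)>1$, this proves (15).

**Step 4: the sequence $a_j$ is summable.** We can write $\nu=P_*(V)-(\delta/8)P_1(V)$ for an event $V\subseteq U_v$ that is determined by the decisions in $[r_{j-1},v)$.

Outside $\mathcal B_j$, one of the periods $j-h,\dots,j-1$ has no non-prudent agent. Let $i-1$ be the last such period. We split $V\setminus\mathcal B_j$ into two parts.

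In the first part, there is a defection in periods $i-1,\dots,j-1$. Then either period $j-1$ has a defection, or an earlier one of these periods has a defection and period $j-1$ has a non-prudent agent. The indicators are independent of the past. So this part has $P_*$-mass at most $a_{j-1}+o(1)\sum_{i'=j-h}^{j-2}a_{i'}$.

In the second part, $O_i$ holds and the decisions before $v$ follow the default sequence. Let $\Omega_i$ be the set of records $\omega$ that list fewer than $h$ agents and whose default sequence lies in $V$. Then $P_1(O_i)P_1(\Omega_i)\le P_1(V)+p_i$. For each $i$, this part therefore has $P_*$-mass at most

$$P_*(O_i)R^hP_1(\Omega_i)\le o(1)\big(P_1(V)+p_i\big).$$

The terms $o(1)P_1(V)$ are absorbed by $(\delta/8)P_1(V)$. Hence

$$\nu\le a_{j-1}+o(1)\sum_{i=j-h}^{j}(a_i+p_i)+b_j.\tag{19}$$

Now consider the event defining $a_j$, outside $\mathcal B_j$. Let $t$ be the first defection in period $j$. There are three cases.

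1. If $t\le v$, the mass is bounded by (13).
2. If $t>v$ and $U_t$ holds, the mass is at most $d$.
3. Otherwise, period $j$ has a non-prudent agent. If periods $j-h,\dots,j-1$ contain a defection, the mass is at most $o(1)\sum_{i=j-h}^{j-1}a_i$. If they do not, then $O_i\cap H_i$ occurs for some $i\in(j-h,j]$. By (14), that event has mass at most $CP_*(O_i)p_i=o(1)p_i$.

Combining these cases with (14), (15) and (19) gives

$$a_j\le(1-\delta)a_{j-1}+o(1)\sum_{|i-j|\le h}a_i+C\sum_{|i-j|\le h}b_i.$$

Sum this inequality over $j$ from a large starting index. Since $a_j\le K$ and $\sum b_j<\infty$, the partial sums of $a_j$ are bounded. By (14), $\sum_ip_i<\infty$.

**Step 5: a wrong herd survives.** Take a large $j_0$. Since $P_1(O_{j_0})>0$, (A1) gives $P_2(O_{j_0})>0$. Condition on $\mathcal H_2$ and $O_{j_0}$.

Suppose that a first defection from $r_{j_0}$ on occurs in period $j$. Suppose also that every $2h+1$ consecutive periods from $j_0$ on contain fewer than $h$ non-prudent agents. Then $O_i\cap H_i$ occurs for some $i\ge j_0$. Indeed, take $i=j_0$ if $j\le j_0+h$. Otherwise, let $i-1$ be one of the periods $j-h,\dots,j-1$ with no non-prudent agent.

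By (14), the conditional probability of any defection from $r_{j_0}$ on is therefore at most

$$\sum_{i\ge j_0}w\big([r_i,r_{i+2h+1})\big)^h+C\sum_{i\ge j_0}p_i.$$

Both series converge, so this is below one for large $j_0$. Thus, with some probability $c>0$, we have $\theta=2$ and no agent defects from $r_{j_0}$ on. It follows that $e_n\ge c-\xi_n$ for all large $n$. Since $\xi_n\to0$, this contradicts $e_n\to0$. □

## 8. REFERENCES

[1] Y. Wang and P. M. Djurić, "Bayesian social learning in linear networks of agents with random behavior," in *Proc. IEEE ICASSP*, 2015.

[2] A. V. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, vol. 107, no. 3, pp. 797–817, 1992.

[3] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, vol. 100, no. 5, pp. 992–1026, 1992.

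[4] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, no. 2, pp. 371–398, 2000.

[5] D. Acemoglu, M. A. Dahleh, I. Lobel, and A. Ozdaglar, "Bayesian learning in social networks," *Review of Economic Studies*, vol. 78, no. 4, pp. 1201–1236, 2011.

[6] Y. Peres, M. Z. Rácz, A. Sly, and I. Stuhl, "How fragile are information cascades?," *Annals of Applied Probability*, vol. 30, no. 6, pp. 2796–2814, 2020.

[7] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "On learning with finite memory," arXiv:1209.1122, 2012.

[8] Z. Zhang, E. K. P. Chong, A. Pezeshki, and W. Moran, "Hypothesis testing in feedforward networks with broadcast failures," arXiv:1211.4518, 2012.

[9] Z. Zhao, "Social learning against garbling," arXiv:2608.16599, 2026.

[10] T. Sugano, "Social learning on deterministic networks," arXiv:2612.21919, 2026.

[11] A. Banerjee and D. Fudenberg, "Word-of-mouth learning," *Games and Economic Behavior*, vol. 46, no. 1, pp. 1–22, 2004.

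[12] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Annals of Mathematical Statistics*, vol. 41, no. 3, pp. 765–782, 1970.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, no. 2, pp. 265–272, 1953.
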